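# The Galerkin Cones on Which the Fu–Wang Theorems for Vector Implicit Complementarity Problems Hold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fu and Wang stated existence theorems for weak and strong solutions of vector implicit complementarity problems on a Galerkin cone, with strongly continuous mappings and a variable ordering subject to a norm-closed graph condition. We determine all Galerkin cones, in arbitrary Banach spaces, on which their conditions on the data guarantee a solution. If the ordered space has dimension at least two, the weak theorem holds exactly on the locally compact cones, and the strong theorem holds exactly on these and on the reflexive linear subspaces. Thus both fail as stated. If the ordered space has dimension one, or if the inner mapping $g$ must preserve the Galerkin subcones $K_n$, both hold exactly on the cones whose intersection with the unit ball is weakly compact. On the positive cone of $\ell_2$, this invariance cannot be relaxed to $g(K_n)\subseteq K_{n+1}$, even for affine $g$.

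**Keywords:** vector implicit complementarity problem; variable ordering; Galerkin cone; reflexive cone

**MR(2020) Subject Classification:** 90C33; 49J40; 46B10

## 0 Introduction

In what follows, $X$ and $Y\ne\{0\}$ are real Banach spaces and $K\subseteq X$ is a closed convex cone. The values of $C:K\to2^Y$ are pointed closed convex cones with nonempty interior. Topological terms refer to the norm unless they are qualified. Two vector implicit complementarity problems are attached to mappings $T:K\to L(X,Y)$ and $g:K\to K$.

The weak problem asks for $x\in K$ with
$$\text{(WVICP)}\qquad \langle T(x),g(x)\rangle\notin\operatorname{int}C(x),\qquad \langle T(x),y\rangle\notin-\operatorname{int}C(x),\quad\forall y\in K.$$
The strong problem asks for $x\in K$ with
$$\text{(SVICP)}\qquad \langle T(x),g(x)\rangle=0,\qquad \langle T(x),y\rangle\in C(x),\quad\forall y\in K.$$
Every strong solution is a weak solution. The corresponding variational inequalities are
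$$\text{(WVVI)}\qquad \langle T(x),y-g(x)\rangle\notin-\operatorname{int}C(x),\quad\forall y\in K,$$
$$\text{(SVVI)}\qquad \langle T(x),y-g(x)\rangle\in C(x),\quad\forall y\in K.$$
A solution of either inequality solves the corresponding complementarity problem [7, Propositions 2.1 and 2.2].

Vector complementarity problems go back to Chen and Yang [5]; for variable orderings see [4, 8]. Isac and Goeleven [10] solved the scalar implicit problem on Galerkin cones of reflexive spaces. Fu and Wang [7] proved existence theorems for (WVICP) and (SVICP) on locally compact cones. In their Theorems 4.2 and 5.2 they stated extensions to all Galerkin cones of reflexive spaces.

The proofs of these extensions apply closedness of a graph along a sequence that converges only weakly. That step is valid if the graph is assumed weakly closed, as is done for instance by Konnov and Yao [12], but [7] does not assume this. The proofs also use results stated for self-mappings of $K_n$, although $g(K_n)\subseteq K_n$ is not a hypothesis.

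We therefore ask on which cones the two theorems are true, with and without this invariance. The table gives the necessary and sufficient conditions, proved in Theorem 5.3. A cone is *reflexive* if its intersection with the closed unit ball $B_X$ is weakly compact [3].

| Class of data | Weak theorem | Strong theorem |
|---|---|---|
| $\dim Y\ge2$ | $K$ locally compact | $K$ locally compact, or a reflexive linear subspace |
| $\dim Y=1$ | $K$ reflexive | $K$ reflexive |
| any $Y$, and $g(K_n)\subseteq K_n$ for large $n$ | $K$ reflexive | $K$ reflexive |

Sufficiency in the locally compact and scalar cases is essentially contained in [7, 10]. Our main work is necessity, which requires an unsolvable problem on every excluded cone and for every Galerkin approximation of it. The construction starts from Klee's idea of placing a closed topological ray in a noncompact convex set [11]. The additional difficulty is to keep $T$ and $g$ strongly continuous, and the problem coercive on the prescribed subcones, with only two criteria. A converse of a different kind, characterizing the linear operators for which variational inequalities on bounded closed convex sets in Hilbert space are always solvable, is due to Ernst and Théra [6].

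## 1 Preliminaries

A mapping is *strongly continuous* if it takes each sequence $x_n\rightharpoonup x$ to a sequence converging in norm to its value at $x$. A set-valued mapping is *closed* if its graph is closed.

**Definition 1.1** [9, 10] A *Galerkin cone* $K(K_n)_{n\in\mathbb N}$ is a closed convex cone $K$ together with an increasing sequence of locally compact convex subcones whose union $K_\infty$ is dense in $K$. Borrowing Isac's term, we call $g$ *subordinate* if $g(K_n)\subseteq K_n$ for all large $n$.

From now on $K(K_n)$ is a Galerkin cone. Each $K_n\cap B_X$ is compact, and $X_0=\overline{K-K}$ is separable.

**Definition 1.2** Let $T$ and $g$ be strongly continuous. The triple $(T,g,C)$ is *W-admissible* if:

- (W1) $W(x)=Y\setminus(-\operatorname{int}C(x))$ defines a closed mapping;
- (W2) $\langle T(x),x-g(x)\rangle\in C(x)$ for all $x\in K$;
- (W3) there is $r>0$ such that, for all large $n$ and all $x\in K_n$ with $\|x\|\ge r$, some $v\in K_n$ with $\|v\|<r$ satisfies $\langle T(x),v-g(x)\rangle\in-\operatorname{int}C(x)$.

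It is *S-admissible* if:

- (S1) $C$ is closed;
- (S2) there is $h:K\times K\to Y$ such that, for all $x,y\in K$: (a) $h(x,x)\in C(x)$; (b) $h(x,y)\in C(x)$ implies $\langle T(x),y-g(x)\rangle-h(x,y)\in C(x)$; (c) $\{v\in K:h(x,v)\notin C(x)\}$ is convex;
- (S3) condition (W3) holds with "$\notin C(x)$" in place of "$\in-\operatorname{int}C(x)$".

These are conditions (i)–(iv) of [7, Theorem 4.2] and [7, Theorem 5.2], respectively.

**Theorem 1.1** (Bishop–Phelps [1]) The support points of a closed convex subset of a real Banach space are dense in its boundary.

**Definition 1.3** A *gauge* is a compact linear operator $J:X\to\ell_2$, injective on $X_0$, such that every closed ball of $X_0$ is also closed in $X_0$ for the norm $\|x\|_J=\|Jx\|$. A mapping from a subset of $X_0$ to a Banach space is *$J$-continuous* if it is continuous from $\|\cdot\|_J$ to the norm of that space. We use *$J$-open* and *$J$-closed* in the same way.

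Since $J$ is compact, $J$-continuous mappings are strongly continuous.

**Lemma 1.1** A gauge maps each $K_n$ homeomorphically onto a closed convex subset of $\ell_2$.

**Proof** Injectivity and compactness of $\{x\in K_n:\|x\|=1\}$ give $\|Jx\|\ge m_n\|x\|$ on $K_n$, with $m_n>0$. Hence a sequence in $K_n$ with convergent image is relatively compact in $K_n$. It has only one cluster point, so it converges. ∎

## 2 Relationship Between (VVI) and Its Galerkin Approximations

Put
$$Q_w(x)=\{y\in K:\langle T(x),y-g(x)\rangle\in-\operatorname{int}C(x)\},$$
$$Q_s(x)=\{y\in K:\langle T(x),y-g(x)\rangle\notin C(x)\}.$$
In this section $T$ and $g$ need only be continuous. Let $Q=Q_w$ under (W1)–(W3), and $Q=Q_s$ under (S1)–(S3). The point $x$ solves the relevant variational inequality exactly when $Q(x)=\emptyset$.

**Proposition 2.1** (i) The graph of $Q$ is open in $K\times K$.

(ii) $x\notin\operatorname{co}Q(x)$ for all $x\in K$.

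(iii) If $y\in Q(x)$ and $0<t\le1$, then $(1-t)g(x)+ty\in Q(x)$.

**Proof** Part (i) follows from (W1) or (S1), and (iii) from homogeneity. The set $Q_w(x)$ is convex, and it omits $x$ by (W2). By (S2), the set $Q_s(x)$ lies in the convex set $\{y\in K:h(x,y)\notin C(x)\}$, which omits $x$. ∎

The next proof adapts Browder's partition of unity argument [2].

**Proposition 2.2** For all large $n$ there is $x_n\in K_n$ with $\|x_n\|<r$ and $Q(x_n)\cap K_n=\emptyset$. If $g(K_n)\subseteq K_n$, one can also require $g(x_n)=x_n$.

**Proof** Let $D=K_n\cap rB_X$. For the first assertion put $A=D$. For the second put
$$A=\{x\in D:\|x\|=r\ \text{ or }\ g(x)=x\}.$$
Suppose the assertion fails. Together with (W3) or (S3), this shows that the relatively open sets
$$U_v=\{x\in D:v\in Q(x),\ \min(\|x\|,\|v\|)<r\},\qquad v\in K_n,$$
cover the compact set $A$. Take a finite subcover $U_{v_1},\dots,U_{v_m}$ and a partition of unity $\rho_0,\dots,\rho_m$ on $D$ for the cover $D\setminus A,U_{v_1},\dots,U_{v_m}$. Then
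$$\Phi(x)=\rho_0(x)g(x)+\sum_{i=1}^m\rho_i(x)v_i$$
maps $D$ continuously into $K_n$, and $\|\Phi(x)\|<r$ when $\|x\|=r$.

By Schauder's theorem, $r\Phi/\max(r,\|\Phi\|)$ has a fixed point $x\in D$. The inequality $\|\Phi(x)\|>r$ would force $\|x\|=r$, which is impossible. Hence $\Phi(x)=x$.

If $\rho_0(x)=1$, then $g(x)=x$ and $x\notin A$, a contradiction. Otherwise
$$x=\sum_{i=1}^m\frac{\rho_i(x)}{1-\rho_0(x)}\Big(\rho_0(x)g(x)+(1-\rho_0(x))v_i\Big)\in\operatorname{co}Q(x)$$
by Proposition 2.1(iii). This contradicts Proposition 2.1(ii). ∎

## 3 Solutions of (WVVI) and (SVVI)

**Theorem 3.1** In each of the following cases, (WVVI) is solvable for all W-admissible data and (SVVI) is solvable for all S-admissible data:

(a) $K$ is locally compact;

(b) $K$ is reflexive and $g$ is subordinate;

(c) $K$ is reflexive and $\dim Y=1$.

The assertion about (SVVI) also holds if

(d) $K$ is a reflexive linear subspace.

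**Proof** Take $x_n$ from Proposition 2.2, with $g(x_n)=x_n$ in case (b). In all cases we may pass to a subsequence with $x_n\rightharpoonup\bar x\in K$. Fix $y\in K$ and choose $y_n\in K_n$ with $y_n\to y$. We know that $y_n\notin Q(x_n)$, and must show that $y\notin Q(\bar x)$.

(I) In case (a), $x_n\to\bar x$ by compactness. In case (b), $x_n=g(x_n)$ converges in norm by strong continuity. Proposition 2.1(i) settles both cases.

(II) In cases (c) and (d), we claim that $C$ is closed, $Q=Q_s$, and
$$\langle T(x),d\rangle\in C(x)\cup(-C(x)),\qquad\forall x\in K,\ d\in K-K.\tag{3.1}$$
In case (c), each $C(x)$ is a half-line and $W=C$, so the claim is clear. In case (d), failure of (3.1) and closedness of $C(x)$ would give $x\pm td\in Q_s(x)$ for large $t$. This contradicts Proposition 2.1(ii).

(III) Let $d_n=y_n-g(x_n)$ and $d=y-g(\bar x)$, so that $d_n\to d$. We may assume $\langle T(\bar x),d\rangle\ne0$. For $0\le t\le1$ put
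$$x_n(t)=\bar x+t(x_n-\bar x),\qquad p_n(t)=\langle T(x_n(t)),d+t(d_n-d)\rangle .$$
For every choice of $t_n\in[0,1]$ we have $x_n(t_n)\rightharpoonup\bar x$, and hence $p_n(t_n)\to\langle T(\bar x),d\rangle$. Thus $p_n$ has no zero when $n$ is large.

For such $n$, the sets $\{t:p_n(t)\in C(x_n(t))\}$ and $\{t:-p_n(t)\in C(x_n(t))\}$ are closed. They are disjoint by pointedness, and they cover $[0,1]$ by (3.1). The first contains $1$, so by connectedness it contains $0$. Hence $\langle T(\bar x),d\rangle\in C(\bar x)$. ∎

**Remark 3.1** Suppose that $g=I$, that $T$ is strongly continuous and that (S1)–(S3) hold. Then (SVVI) is solvable on every reflexive Galerkin cone.

Indeed, for $d=y'-y''$ with $y',y''\in K$, the point $x_\varepsilon=x+\varepsilon(y'+y'')$ is the midpoint of $x_\varepsilon\pm\varepsilon d\in K$. Proposition 2.1(ii) gives (3.1) for $x_\varepsilon$ and $d$, and we let $\varepsilon\to0$. In step (III), $p_n(t_n)$ now converges weakly, which still excludes zeros. So the failure of the strong theorem on reflexive cones, shown below, does not occur for the explicit problem.

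## 4 A Scalar Construction

Put $\sigma_k=2-2^{-k}$ for $k\ge0$.

**Definition 4.1** An *escape system* consists of a gauge $J$, functionals $f,e\in X^*$, a mapping $g:K\to K$, a continuous curve $c:[1,2)\to K$ with image $\Gamma$, a number $r>0$ and integers $n_1<n_2<\cdots$, such that:

- (E1) $f|_{X_0}$, $e|_{X_0}$ and $g$ are $J$-continuous, $e(g(x))=e(x)$, and $f(g(x))>\max\{1,f(x)\}$;
- (E2) $f(c(\sigma))=1$, $e(c(\sigma))=\sigma$, $\|c(\sigma)\|<r$, and $c([1,\sigma_k])\subseteq K_{n_k}$ for $k\ge1$;
- (E3) $\Gamma$ is closed, $\operatorname{diam}J\Gamma\le\frac12$, and $\zeta=\lim_{\sigma\to2}Jc(\sigma)$ exists;
- (E4) $\Pi(x)\notin\Gamma$ whenever $x\in K_\infty$ and $\|x\|\ge r$, where
$$\Pi(x)=g(x)+\mu(x)(x-g(x)),\qquad\mu(x)=\frac{f(g(x))-1}{f(g(x))-f(x)}>0 .$$

Thus $\Pi(x)\in X_0$ is the point where the line through $x$ and $g(x)$ meets the hyperplane $f=1$, and $e(\Pi(x))=e(x)$. The mapping $\Pi$ is continuous, and $J\Pi$ is $J$-continuous.

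**Lemma 4.1** If $K$ is not locally compact, it has an escape system. One can arrange that $e\ge0$ on $K$ if $K$ is not a linear subspace, and that $\zeta\notin JX_0$ if $K$ is not reflexive.

**Proof** (I) *The functionals and $g$.* The space $X_0$ is infinite-dimensional. Suppose $K$ is not a subspace. Since $X_0\setminus\{0\}$ is connected, the boundary of $K$ in $X_0$ contains a nonzero point. Theorem 1.1 and the Hahn–Banach theorem give $a_0\in K\setminus\{0\}$ and $e\in X^*$ with
$$e(a_0)=0,\qquad e|_K\ne0,\qquad e\ge0\text{ on }K.$$
If $K$ is a subspace, take any $a_0\in K\setminus\{0\}$ and any $e$ with the first two properties.

The space $E=\operatorname{span}(K_\infty\cup\{a_0\})$ is $\sigma$-compact. Compact subsets of $K$ are nowhere dense in $K$, because no set $x+(K\cap\rho B_X)$ with $\rho>0$ is compact. By Baire's theorem, $\{x\in K:e(x)>0\}$ contains a point $a_1\notin E$. Scale it so that $e(a_1)=1$. Choose $f\in X^*$ with $f(a_0)=1$ and $f(a_1)=0$, and put
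$$g(x)=(2+|f(x)|)a_0+e(x)a_1\in K.$$

(II) *The gauge.* Choose a sequence $(q_j)\subseteq B_{X^*}$ that contains nonzero multiples of $f$ and $e$ and satisfies $\|x\|=\sup_j|q_j(x)|$ on $X_0$.

If $K$ is not reflexive, the weak\* closure of $K_\infty\cap B_X$ contains some $\xi\in X^{**}\setminus X$. The open sets $\{x\in X_0:q(x)\ne\xi(q)\}$, $q\in B_{X^*}$, cover $X_0$, so countably many of them do. In this case, add the corresponding functionals to $(q_j)$.

Now $Jx=(2^{-j}q_j(x))_j$ is a gauge, and (E1) holds.

(III) *A separated sequence.* Choose $u_k\in K_\infty\cap B_X$, $k\ge0$, with no convergent subsequence and with $(Ju_k)$ convergent. This is possible because $J$ is compact and $K\cap B_X$ is not. In the nonreflexive case we make the choice by requiring $q_j(u_k)\to\xi(q_j)$ for all $j$. This gives $\lim Ju_k\notin JX_0$, which also excludes convergent subsequences.

The set $\{u_k\}$ is bounded but not totally bounded. So there is $\rho>0$ such that it is not within distance $\rho$ of any finite-dimensional subspace. After passing to a subsequence,
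$$\operatorname{dist}(u_{k+1},E_k)\ge\rho,\qquad E_k=\operatorname{span}(u_0,\dots,u_k).$$
For $k\ge1$ and $0\le t\le1$ it follows that
$$\operatorname{dist}\big((1-t)u_k+tu_{k+1},E_{k-1}\big)\ge\max\{t\rho,\rho-2t\}\ge\frac{\rho^2}{\rho+2}.\tag{4.1}$$
Hence segments $[u_k,u_{k+1}]$ whose indices differ by at least two are uniformly separated.

(IV) *The curve.* Let $P=(f,e):X\to\mathbb R^2$. Choose $b_0,b_1\in K_\infty$ so close to $a_0,a_1$ that $\{1\}\times[1,2]$ lies in the interior of the cone generated by $Pb_0$ and $Pb_1$. For a small fixed $\lambda>0$ there are unique $\alpha_k,\alpha_k'\ge0$ such that
$$c_k=\lambda u_k+\alpha_kb_0+\alpha_k'b_1\in K_\infty,\qquad Pc_k=(1,\sigma_k).$$
The coefficients converge, because $(Pu_k)$ does.

Define $c(\sigma_k)=c_k$ and interpolate linearly. Then (E2) holds for suitable $r$ and $n_k$. The limit $\zeta$ exists, and it lies outside $JX_0$ in the nonreflexive case. By (4.1), $c(\sigma)$ has no cluster point as $\sigma\to2$, so $\Gamma$ is closed. Multiplying $J$ by a small positive constant completes (E3).

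Finally, let $x\in K_\infty$ and $\Pi(x)=c(\sigma)$. Then $e(x)=\sigma\ne0$, so $g(x)\notin E$. On the other hand,
$$(1-\mu(x))g(x)=c(\sigma)-\mu(x)x\in E.$$
Therefore $\mu(x)=1$ and $\|x\|=\|c(\sigma)\|<r$. This proves (E4). ∎

Fix an escape system. Extend $Jc$ to a continuous $\bar c:\mathbb R\to\ell_2$ by the value $Jc(1)$ on $(-\infty,1]$ and the value $\zeta$ on $[2,\infty)$. For $x\in K$ put
$$z(x)=J\Pi(x)-\bar c(e(x)),\qquad\delta(x)=\tfrac12\|z(x)\|^2.$$
Writing $(\cdot\mid\cdot)$ for the inner product of $\ell_2$, define $G(x)\in X^*$ by
$$\langle G(x),y\rangle=(z(x)\mid Jy)+\frac{(z(x)\mid J\Pi(x)-Jg(x))-\delta(x)}{f(g(x))-1}\,f(y).\tag{4.2}$$
The mappings $z$, $\delta$ and $G$ are $J$-continuous, and $\langle G(x),\Pi(x)-g(x)\rangle=\delta(x)$. Therefore
$$\langle G(x),x-g(x)\rangle=\delta(x)/\mu(x).\tag{4.3}$$
For $1\le\tau<2$ we have $f(c(\tau)-\Pi(x))=0$, and so
$$\begin{aligned}\langle G(x),c(\tau)-g(x)\rangle&=-\delta(x)+\big(z(x)\mid\bar c(\tau)-\bar c(e(x))\big)\\&\le-\tfrac12\delta(x)+\|\bar c(\tau)-\bar c(e(x))\|^2.\end{aligned}\tag{4.4}$$

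The mapping $G$ vanishes on $Z=\{x\in K:z(x)=0\}$. We have $Z=Z_-\cup Z_+$, where
$$Z_-=\Pi^{-1}(\Gamma),\qquad Z_+=\{x\in K:J\Pi(x)=\zeta\}.$$
Moreover, $1\le e<2$ on $Z_-$ and $e=2$ on $Z_+$. Put
$$M_-=Z_-\cup\{x\in K:e(x)\le1\},$$
$$M_+=\{x\in K:e(x)\ge2\}\cup\bigcup_{k\ge1}\{x\in K_{n_{k+1}}:\|x\|\ge r,\ e(x)\ge\sigma_k\}.$$
Then $Z_\pm\subseteq M_\pm$, and $e\ge\frac32$ on $M_+$. Together with (E4), this shows that $M_-\cap M_+=\emptyset$.

The set $M_+$ is $J$-closed in $K$. Indeed, its pieces are $J$-closed by Lemma 1.1, and each set $\{e<\sigma_k\}$ meets only finitely many of them. The set $M_-$ is closed by (E3). If $\zeta\notin JX_0$, then $Z_-=Z$, so $M_-$ is also $J$-closed in $K$.

**Lemma 4.2** Let $s:K\to[-1,1]$ equal $\pm1$ on $M_\pm$, and put $F(x)=G(x)+s(x)e$. For every $x\in K$ there is $v_x\in\Gamma$ such that
$$\langle F(x),v_x-g(x)\rangle<-\tfrac14\delta(x).$$
Moreover, $v_x\in K_n$ whenever $n\ge n_1$, $x\in K_n$ and $\|x\|\ge r$.

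**Proof** Write $\sigma=e(x)$. By (4.4),
$$\langle F(x),c(\tau)-g(x)\rangle\le-\tfrac12\delta(x)+\|\bar c(\tau)-\bar c(\sigma)\|^2+s(x)(\tau-\sigma).$$
We take $v_x=c(\tau)$, with $\tau$ chosen as follows.

(I) If $x\in M_+$, take $\tau=1$. The right side is at most $-\frac12\delta(x)+\frac14-\frac12$, and $c(1)\in K_{n_1}$.

(II) If $x\in Z_-$, then $\delta(x)=0$ and $F(x)=-e$. Take $\tau\in(\sigma,2)$, so that the left side is $\sigma-\tau<0$. The last assertion is vacuous by (E4).

(III) Otherwise $\sigma<2$ and $\delta(x)>0$. Take $\tau=\max\{1,\sigma\}$. Then $\bar c(\tau)=\bar c(\sigma)$ and $s(x)(\tau-\sigma)\le0$, which gives the inequality. Suppose $x\in K_n$, $\|x\|\ge r$ and $n_k\le n<n_{k+1}$. Since $x\notin M_+$, we have $\sigma<\sigma_k$. Hence $v_x\in K_{n_k}\subseteq K_n$. ∎

## 5 Solvability of (WVICP) and (SVICP)

On a reflexive cone, the function $s$ cannot be strongly continuous, since it equals $-1$ on $\Gamma$ and $1$ at the weak limit of the curve. The next proof transfers this discontinuity to the ordering cone.

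**Theorem 5.1** Let $K$ fail to be locally compact, and let $\dim Y\ge2$. There are W-admissible data for which (WVICP) has no solution. If $K$ is not a linear subspace, these data can be chosen to be S-admissible as well.

**Proof** We show that every escape system yields such W-admissible data with the same $g$, and that they are S-admissible if $e\ge0$ on $K$. Lemma 4.1 then applies.

(I) *Two sign functions.* Let $\chi(t)=\max\{-1,\min\{1,2t\}\}$. Take a continuous $s_0:K\to[-1,1]$ equal to $\pm1$ on $M_\pm$, and put $s=\chi\circ s_0$. We also need a continuous $\omega:K\to[-1,1]$ that equals $\pm1$ on a neighbourhood of $Z_\pm$ and is $J$-continuous at every point outside $Z_+$.

If $\zeta\notin JX_0$, then $Z_+=\emptyset$ and we take $\omega=-1$. Otherwise $\zeta=Jc_\infty$, where $c_\infty\in X_0$ and $e(c_\infty)=2$. Choose a closed ball $D\subseteq X_0$ of positive radius, centred at $c_\infty$ and disjoint from $\Gamma$. This ball is $J$-closed, and the $J$-closure of $\Gamma$ in $X_0$ is $\Gamma\cup\{c_\infty\}$. With $d_J$ denoting distance in $\|\cdot\|_J$, we may therefore define on $X_0$
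$$\omega_0(w)=\frac{d_J(w,\Gamma)-d_J(w,D)}{d_J(w,\Gamma)+d_J(w,D)}\quad(w\ne c_\infty),\qquad\omega_0(c_\infty)=1.$$
This function is $J$-continuous away from $c_\infty$. It equals $-1$ on $\Gamma$ and $1$ on $D$, so it is norm continuous everywhere. Take $\omega=\chi\circ\omega_0\circ\Pi$.

(II) *The data.* Put
$$\eta(x)=\frac{\delta(x)}{(4+\mu(x))(2+|e(x)|)}.$$
This function is $J$-continuous and vanishes exactly on $Z$. Since $s\omega=1$ near $Z$, the function $\beta=(1-s\omega)/\eta$, extended by $0$ on $Z$, is continuous. It satisfies $s\omega+\beta\eta=1$ on $K$. Define
$$T_0(x)=\begin{pmatrix}e+\omega(x)G(x)\\ \eta(x)G(x)\end{pmatrix},\qquad
\Lambda(x)=\begin{pmatrix}s(x)&\beta(x)\\ s(x)+\eta(x)&\beta(x)-\omega(x)\end{pmatrix}.$$
The mapping $T_0:K\to L(X,\mathbb R^2)$ is $J$-continuous, because $\omega$ is bounded and $G$ vanishes on $Z_+$. The matrix $\Lambda$ is continuous, and direct calculation gives
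$$\det\Lambda(x)=-1,\qquad\Lambda(x)T_0(x)=\begin{pmatrix}F_1(x)\\F_2(x)\end{pmatrix},\qquad F_1=F,\quad F_2=F+\eta e,\tag{5.1}$$
with $F$ as in Lemma 4.2.

Write $Y=\mathbb R^2\oplus Y_0$ with $Y_0$ closed, and put
$$T(x)=(T_0(x),0),\qquad C(x)=\Big\{(u,y_0):\min_{i=1,2}(\Lambda(x)u)_i\ge\|y_0\|\Big\}.$$
Since $\Lambda(x)$ is invertible, $C(x)$ is a pointed closed convex cone. Its interior is nonempty and is given by the strict inequality. Continuity of $\Lambda$ gives both (W1) and (S1). The mappings $T$ and $g$ are strongly continuous.

(III) *The weak problem.* By (4.3) and (E1),
$$\langle F_i(x),x-g(x)\rangle=\delta(x)/\mu(x)\ge0,\qquad i=1,2.\tag{5.2}$$
By (5.1), this is (W2). Next, $\eta(x)(|e(v_x)|+|e(g(x))|)\le\frac14\delta(x)$, so Lemma 4.2 gives
$$\max_i\langle F_i(x),v_x\rangle<\min_j\langle F_j(x),g(x)\rangle,\qquad\forall x\in K.\tag{5.3}$$
In particular $\langle T(x),v_x-g(x)\rangle\in-\operatorname{int}C(x)$. With the last assertion of Lemma 4.2, this proves (W3) and (S3).

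If the right side of (5.3) is positive, then $\langle T(x),g(x)\rangle\in\operatorname{int}C(x)$. If it is not, then $\langle T(x),v_x\rangle\in-\operatorname{int}C(x)$. In both cases $x$ fails to solve (WVICP).

(IV) *Condition (S2).* Assume $e\ge0$ on $K$. Choose $k(x)\in\operatorname{int}C(x)$ and put
$$h(x,y)=\min\{0,\langle F(x),y-x\rangle\}\,k(x).$$
Then $h(x,y)\in C(x)$ exactly when $\langle F(x),y-x\rangle\ge0$. This gives (a) and (c). When this inequality holds, we have $h(x,y)=0$, and (5.2) yields
$$\langle F_1(x),y-g(x)\rangle\ge\frac{\delta(x)}{\mu(x)},\qquad
\langle F_2(x),y-g(x)\rangle\ge\frac{\delta(x)}{\mu(x)}-\eta(x)e(x)\ge0.$$
Thus $\langle T(x),y-g(x)\rangle\in C(x)$, which is (b). ∎

**Remark 5.1** Inequality (5.3) holds on all of $K$. So the example also satisfies the coercivity condition on the whole cone used in [7, Theorems 4.1 and 5.1]. By (5.2), inequality (5.3) remains true with $g$ replaced by $I$. Hence the weak problem with $g=I$ has no solution either.

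**Theorem 5.2** Let $K$ be nonreflexive, and let $C(x)=C_0$ be any fixed pointed closed convex cone in $Y$ with nonempty interior. There are data $(T,\tilde g,C_0)$, both W-admissible and S-admissible, such that $\tilde g(K_n)\subseteq K_n$ for every $n$ and (WVICP) has no solution.

**Proof** (I) Take an escape system with $\zeta\notin JX_0$. Both $M_-$ and $M_+$ are $J$-closed in $K$, so $s$ can be chosen $J$-continuous. Then $F$ is $J$-continuous. By (4.2), the function $(x,y)\mapsto\langle F(x),y\rangle$ is jointly continuous on $K\times X_0$ for $\|\cdot\|_J$. Lemma 4.2 and (4.3) give
$$\langle F(x),v_x\rangle<\langle F(x),x\rangle,\qquad\forall x\in K.\tag{5.4}$$

If $x\in K_\infty$ and $\|x\|\ge r$, put $V(x)=\{v\in K_n:\|v\|<r\}$, where $n\ge n_1$ is least with $x\in K_n$. For all other $x$ put $V(x)=\{v\in K:\|v\|<r\}$. In both cases $v_x\in V(x)$.

Let $A(x)$ consist of those $y\in K$ that belong to every $K_n$ containing $x$ and satisfy
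$$\inf_{v\in V(x)}\langle F(x),v\rangle<\langle F(x),y\rangle\le\langle F(x),x\rangle.\tag{5.5}$$
This set is convex, and it contains $x$ by (5.4).

(II) We construct a $J$-continuous selection of $A$. By Lemma 1.1, the nearest point mapping $R_m:K\to K_m$ for $\|\cdot\|_J$ is well defined and $J$-continuous. Also, $\|R_mx-x\|_J\to0$ as $m\to\infty$ for each $x\in K$.

Fix $a\in K$ and let $v=v_a$. Choose $m$ with $v\in K_m$ and $\langle F(a),R_ma-v\rangle>0$. On a $J$-open neighbourhood $U$ of $a$ in $K$, both $\langle F(x),x-v\rangle$ and $\langle F(x),R_mx-v\rangle$ are positive. On $U$ define the $J$-continuous mapping
$$g_U(x)=v+\min\left\{1,\frac{\langle F(x),x-v\rangle}{\langle F(x),R_mx-v\rangle}\right\}(R_mx-v)\in K_m.$$
It satisfies $\langle F(x),v\rangle<\langle F(x),g_U(x)\rangle\le\langle F(x),x\rangle$.

If $x\in K_m$, then $g_U(x)=x\in A(x)$. If $x\notin K_m$, every $K_n$ containing $x$ contains $K_m$. Hence $v\in V(x)$, and again $g_U(x)\in A(x)$. A locally finite partition of unity on the metric space $(K,\|\cdot\|_J)$ combines the mappings $g_U$ into a $J$-continuous $\tilde g$ with $\tilde g(x)\in A(x)$. In particular, $\tilde g(K_n)\subseteq K_n$ for every $n$.

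(III) Choose $k\in\operatorname{int}C_0$ and put
$$\langle T(x),y\rangle=\langle F(x),y\rangle k,\qquad h(x,y)=\langle T(x),y-x\rangle.$$
Conditions (W1) and (S1) hold because the cone is fixed. The second inequality in (5.5) gives (W2) and (S2). The first gives (W3) and (S3).

A solution of (WVICP) would satisfy $\langle F(x),\tilde g(x)\rangle\le0\le\langle F(x),v\rangle$ for all $v\in K$. This contradicts (5.5). ∎

**Theorem 5.3** Let $K(K_n)$ be a Galerkin cone in a Banach space $X$.

(i) If $\dim Y\ge2$, then (WVICP) is solvable for all W-admissible data if and only if $K$ is locally compact.

(ii) If $\dim Y\ge2$, then (SVICP) is solvable for all S-admissible data if and only if $K$ is locally compact or is a reflexive linear subspace.

(iii) Suppose that $\dim Y=1$, or that $Y\neq\{0\}$ is arbitrary and only subordinate mappings $g$ are allowed. Then each of the two problems is solvable for all its admissible data if and only if $K$ is reflexive.

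**Proof** Sufficiency is Theorem 3.1. Necessity in (i) is Theorem 5.1. Since strong solutions are weak solutions, Theorem 5.2 gives necessity in (iii), and in (ii) for nonreflexive subspaces. The remaining excluded cones in (ii) are neither locally compact nor subspaces, so Theorem 5.1 covers them. ∎

The last example shows that invariance in (iii) cannot be weakened by one level, or replaced by any positive rate of approximate invariance.

**Example 5.1** Let $X=\ell_2$ with unit vectors $\mathbf e_j$, let $K=\ell_2^+$ and $K_n=K\cap\operatorname{span}(\mathbf e_1,\dots,\mathbf e_n)$, and let $Y=\mathbb R^2$. For any positive sequence $\varepsilon_j\to0$ put
$$g(x)=(x_1+2,\ x_2,\ \varepsilon_2x_2,\ \varepsilon_3x_3,\dots).$$
This affine mapping satisfies
$$g(K_n)\subseteq K_{n+1},\qquad\operatorname{dist}(g(x),K_n)\le\varepsilon_n\|x\|\quad(x\in K_n).$$

Take $f(x)=x_1$, $e(x)=x_2$, $r=5$ and $n_k=k+3$. Let $J$ be a small positive multiple of $\operatorname{diag}(\varepsilon_j)$. It is a gauge, since balls are closed under coordinatewise limits. Interpolate linearly between the points
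$$c(\sigma_k)=\mathbf e_1+\sigma_k\mathbf e_2+\mathbf e_{k+3}.$$
This curve has norm at most $\sqrt6$. It tends weakly to $\mathbf e_1+2\mathbf e_2$ and stays at distance at least $1/\sqrt2$ from that point. Thus (E1)–(E3) hold.

To check (E4), note that $\mu=\mu(x)=(x_1+1)/2\ge\frac12$. Suppose $x\in K_\infty$ and $\Pi(x)\in\Gamma$. Then $x_2\geq 1$, so the last nonzero coordinate $x_m$ of $x$ has $m\ge2$. Coordinate $m+1$ of $\Pi(x)$ is $(1-\mu)\varepsilon_mx_m$, which forces $\mu\le1$. Hence $0\le\mu x\le\Pi(x)$ coordinatewise, and $\|x\|\le2\sqrt6<5$.

Since $e\ge0$ on $K$, the proof of Theorem 5.1 gives $T$ and $C(x)=\Lambda(x)^{-1}\mathbb R^2_+$ for this $g$. These data satisfy every hypothesis of [7, Theorems 4.2 and 5.2], and neither (WVICP) nor (SVICP) has a solution.
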